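# A Short Proof of One-Shot Bounds for Covert Communication and Key Generation Over Quantum State-Dependent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the one-shot bounds of ZivariFard, Chou, and Wang for covert communication and key generation over finite-dimensional quantum state-dependent channels. The main step is a covering lemma for the fidelity, which Jensen's inequality and one measurement reduce to a scalar inequality. For both security metrics, we obtain the bounds with smaller constants and without the factors that count eigenvalues. As in the original proof, the covertness bound concerns the uniform mixture of the codeword states. For the state that the encoder actually produces, we prove it with an added term $\sqrt{2\varepsilon}$, where $\varepsilon$ is the error bound, and we show by example that it is false with no added term. The asymptotic rate regions follow, up to closure, for admissible input states with $I(U;B)>\max\{I(U;S),I(U;E)\}$.

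## I. Introduction

A transmitter that must hide its activity from a warden can typically send only $O(\sqrt n)$ bits in $n$ channel uses [2]. Knowledge of the channel state can make positive rates possible [3]. ZivariFard, Chou, and Wang [1] studied a quantum version of this problem, in which the Channel State Information (CSI) is a system entangled with the channel and the users also generate a secret key. Their main result is a one-shot theorem [1, Theorem 1]. Its code combines Gel'fand-Pinsker encoding through Uhlmann's theorem [4], [5] with a key index as in [6]. Its analysis uses pinching at three systems, a threshold decoder, and the Hayashi-Nagaoka inequality.

Such a theorem requires a packing estimate for the receiver and covering estimates for the CSI and the warden. For packing, Cheng [7] found a short argument. For covering, Cheng, Gao, Hirche, Huang, and Liu [8] removed pinching by bounding the relative entropy through a logarithmic trace inequality. They derive that inequality from an operator layer cake theorem and an operator change of variables; see also [9]. Shteyner, Gangwar, and Gour [10] instead reach the fidelity through a sharp bound on a sandwiched Rényi divergence. These results can already be used to remove the eigenvalue counts from [1]. Covering bounds in trace distance are also available [11], [12], but converting them to the fidelity bound needed at the encoder loses in the exponent.

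In this paper, we bound the fidelity directly, so that covering needs neither an intermediate divergence nor a special trace inequality. The fidelity between a state $Z$ and a target $\rho$ equals $\operatorname{Tr}[ZG(Z)]$, where $G(Z)$ is the positive solution of $GZG=\rho$. Since $G$ is operator convex, all codewords but one can be replaced by their mean. In the eigenbasis of the resulting $G$, the diagonal of the equation $GZG=\rho$ gives the eigenvalues of $G$ in terms of a classical likelihood ratio. What remains is a scalar inequality.

Averaging out all codewords but one is a familiar device [13], [14], and Yassaee [15] applied it to the classical fidelity. The operator $G$ and the measurement in its eigenbasis are due to Fuchs and Caves [16]. Our contribution is to take this measurement *after* the averaging, when it depends on a single codeword. We keep the codebook and encoder of [1]. The packing lemma is Cheng's, and we include a proof of it.

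One point in the statement of [1, Theorem 1] needs care. The symbol $\hat\rho_{KE}$ denotes the actual output state in the problem statement of [1], whereas the proof defines it as the uniform mixture of the codeword states. These states differ in general. We prove the full bound for the mixture, and a bound with one more term for the actual state. Appendix C shows that, for the actual state, some additional term is unavoidable whatever code is used. The proof of the one-shot theorem consists of Section III-A and Appendices A and B. We do not revisit the classical converses or the causal result of [1].

*Notation:* Alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are to base 2. The positive part of a Hermitian operator $H$ is $H_+$. The fidelity and the squared Bures distance are
$$F(\rho,\sigma)\triangleq\operatorname{Tr}\big[(\sigma^{1/2}\rho\,\sigma^{1/2})^{1/2}\big],\qquad d(\rho,\sigma)\triangleq2-2F(\rho,\sigma).$$
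The sandwiched Rényi relative entropy is
$$\underline D_t(\rho\|\sigma)\triangleq\frac1{t-1}\log\operatorname{Tr}\Big[\big(\sigma^{\frac{1-t}{2t}}\rho\,\sigma^{\frac{1-t}{2t}}\big)^t\Big],$$
and $I_t(U;X)\triangleq\underline D_t(\rho_{UX}\|\rho_U\otimes\rho_X)$. The achievability proofs use only the following textbook facts [17]–[19].

- **(F1)** Channels do not increase $d$, and $\|\rho-\sigma\|_1\le2\sqrt{d(\rho,\sigma)}$. For two classical-quantum states with the same classical marginal, $d$ is the average of its values on the conditional states.
- **(F2)** (Uhlmann's theorem.) If $\rho_{\bar SS}$ is pure and $\tau_{XS}$ is any state, some channel $\bar S\to X$ maps $\rho_{\bar SS}$ to a state $\omega_{XS}$ with $d(\omega_{XS},\tau_{XS})=d(\rho_S,\tau_S)$.
- **(F3)** The map $Z\mapsto Z^{-1/2}$ is operator convex on $Z\succ0$. For $0<s<1$, the map $Z\mapsto Z^s$ is operator monotone on $Z\succeq0$.
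- **(F4)** $\underline D_t$ is additive on tensor products and tends to the relative entropy as $t\to1$. For $t>1$, measurements do not increase it. For $0<\alpha<1$, the Araki-Lieb-Thirring inequality gives $\operatorname{Tr}[\rho^{1-\alpha}\sigma^\alpha]\le2^{-\alpha\underline D_{1-\alpha}(\rho\|\sigma)}$.

## II. Problem Statement

### A. One-Shot Regime

We use the model of [1]. The channel $\mathcal N_{AS\to BE}$ delivers $B$ to the receiver and $E$ to the warden. The transmitter controls $A$ and holds the part $\bar S$ of a pure state $\rho_{\bar SS}$. When idle, it sends an innocent state $\phi_0$, and the warden observes $\rho_0\triangleq\operatorname{Tr}_B\mathcal N(\phi_0\otimes\rho_S)$. For any state on $AS$ and other registers, the subscripts $B$ and $E$ refer to its image under $\mathcal N$.

**Definition 1.** Let $R,R_K\ge0$, $\mathcal M\triangleq[1:\lfloor2^R\rfloor]$, and $\mathcal K\triangleq[1:\lfloor2^{R_K}\rfloor]$. A $(2^R,2^{R_K},1)$ code has

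- for each $m\in\mathcal M$, an encoding channel $\mathcal E^{(m)}_{\bar S\to KA}$, whose output $K\in\mathcal K$ is classical;
- a measurement on $B$ with outcome $(\hat M,\hat K)\in\mathcal M\times\mathcal K$.

The message is uniform, so the *actual state* of the code is
$$\omega_{MKAS}\triangleq\frac1{|\mathcal M|}\sum_m|m\rangle\langle m|\otimes\mathcal E^{(m)}(\rho_{\bar SS}).$$
Let $P_e\triangleq\mathbb P\{(\hat M,\hat K)\ne(M,K)\}$, and let $\rho_M$ and $\sigma_K$ be the uniform states on $\mathcal M$ and $\mathcal K$. The two security metrics are
$$\|\omega_{KE}-\sigma_K\otimes\rho_0\|_1,\tag{1a}$$
$$\|\omega_{MKE}-\rho_M\otimes\sigma_K\otimes\rho_0\|_1.\tag{1b}$$

**Definition 2.** A state $\rho_{UAS}=\sum_up_U(u)|u\rangle\langle u|\otimes\rho_{AS|u}$ is *admissible* if its marginal on $S$ is $\rho_S$ and $\rho_E=\rho_0$. Given such a state, the *mixture* of a codebook $\{u(j,k,m)\}$ indexed by $\mathcal J\times\mathcal K\times\mathcal M$ is
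$$\tau_{MKAS}\triangleq\frac1{|\mathcal J||\mathcal K||\mathcal M|}\sum_{j,k,m}|m\rangle\langle m|\otimes|k\rangle\langle k|\otimes\rho_{AS|u(j,k,m)}.\tag{2}$$

The states called $\hat\rho_{KE}$ and $\hat\rho_{MKE}$ in the proofs of [1] are $\tau_{KE}$ and $\tau_{MKE}$.

### B. Asymptotic Regime

A pair $(R,R_K)$ is achievable under a given metric if there are $(2^{nR},2^{nR_K},1)$ codes for $(\mathcal N^{\otimes n},\rho_{\bar SS}^{\otimes n},\phi_0^{\otimes n})$ along which $P_e$ and that metric tend to zero. We write $\mathcal C_{\text{CC-CSK}}$ and $\mathcal C_{\text{CSC-CSK}}$ for the closures of the sets of pairs achievable under (1a) and (1b), respectively.

## III. Covert Communication and Covert Secret Key Generation

We first treat the metric (1a) for one channel use, and then pass to many uses.

### A. One-Shot Results

**Theorem 1.** *Let $\rho_{UAS}$ be admissible, let $R,R_K\ge0$, let $R_J\ge0$ be an integer, and let $\alpha\in(0,\frac12]$. Set $\kappa\triangleq4^{1-\alpha}$ and*
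$$\begin{aligned}
\gamma_S&\triangleq2^{\alpha(I_{1+\alpha}(U;S)-R_J-R_K)},\\
\gamma_B&\triangleq2^{\alpha(R_J+R_K+R-I_{1-\alpha}(U;B))},\\
\gamma_E&\triangleq2^{\alpha(I_{1+\alpha}(U;E)-R_J-R)}.
\end{aligned}$$
*There are a codebook with $|\mathcal J|=2^{R_J}$ and a $(2^R,2^{R_K},1)$ code built from it such that*
$$P_e\le\varepsilon\triangleq2\kappa\gamma_S+4\gamma_B,\tag{3a}$$
$$\|\tau_{KE}-\sigma_K\otimes\rho_0\|_1\le\delta\triangleq2\sqrt{\kappa\gamma_E},\tag{3b}$$
$$\|\omega_{KE}-\sigma_K\otimes\rho_0\|_1\le\delta+\sqrt{2\varepsilon}.\tag{3c}$$

In this notation, the error and covertness bounds of [1, Theorem 1] are
$$\frac{2v_S^\alpha}{\alpha}\gamma_S+12v_B^\alpha\gamma_B\qquad\text{and}\qquad2\sqrt{\frac{2v_E^\alpha}{\alpha}\gamma_E},\tag{4}$$
where $v_X\ge1$ counts the distinct eigenvalues of $\rho_X$. The function $\alpha4^{1-\alpha}$ increases to $1$ on $(0,\frac12]$, so $\kappa\le1/\alpha$. Hence (3a) and (3b) imply the bounds (4) for all parameters allowed in [1].

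*Proof.*

*Codebook Generation:* Let $\mathcal J\triangleq[1:2^{R_J}]$, and draw the codewords $U(j,k,m)$ independently from $p_U$. Let $\tau$ be their mixture (2). We write $\tau_{\cdot|m}$ and $\tau_{\cdot|k}$ for its conditional states.

*Encoding:* For each $m$, take the channel $\bar S\to KA$ that (F2) provides for the target $\tau_{KAS|m}$, and follow it by a measurement of $K$. This measurement leaves the target unchanged, so (F1) gives
$$d(\omega_{MKAS},\tau_{MKAS})\le\Delta_S\triangleq\frac1{|\mathcal M|}\sum_md(\tau_{S|m},\rho_S).\tag{5}$$

*Decoding:* The square-root measurement of states $\rho_1,\dots,\rho_L$ has the elements $T^{-1/2}\rho_iT^{-1/2}$, where $T=\sum_i\rho_i$. Inverses are taken on the support of $T$, and the kernel is assigned to an arbitrary outcome. The receiver applies this measurement for the states $\rho_{B|U(j,k,m)}$ and discards $j$.

The analysis rests on two lemmas. In both, $\rho_{UX}=\sum_up_U(u)|u\rangle\langle u|\otimes\rho_u$ is any classical-quantum state, $U_1,\dots,U_L$ are independent with law $p_U$, and $\alpha\in(0,\frac12]$.

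**Lemma 1 (Covering).**
$$\mathbb E\,d\Big(\frac1L\sum_{i=1}^L\rho_{U_i},\,\rho_X\Big)\le2\,(8L)^{-\alpha}\,2^{\alpha I_{1+\alpha}(U;X)}.$$

The proof is in Appendix A.

**Lemma 2 (Packing [7]).** *The square-root measurement of $\rho_{U_1},\dots,\rho_{U_L}$ identifies a uniformly chosen index with expected error probability at most $L^\alpha2^{-\alpha I_{1-\alpha}(U;X)}$.*

The proof is in Appendix B.

*Error Analysis:* Let $\Delta_B$ be the probability that $(\hat M,\hat K)\ne(M,K)$ when $\tau$ is used in place of $\omega$. To both states in (5), apply the channel, the decoder, and the test for this event. By (F1),
$$\big(\sqrt{P_e}-\sqrt{\Delta_B}\big)^2+\big(\sqrt{1-P_e}-\sqrt{1-\Delta_B}\big)^2\le\Delta_S,$$
and therefore
$$P_e\le\big(\sqrt{\Delta_S}+\sqrt{\Delta_B}\big)^2\le2(\Delta_S+\Delta_B).\tag{6}$$
Each $\tau_{S|m}$ is an average over $|\mathcal J||\mathcal K|\ge2^{R_J+R_K-1}$ codewords, and the whole codebook has at most $2^{R_J+R_K+R}$ codewords. Lemmas 1 and 2 thus give
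$$\mathbb E[\Delta_S+\Delta_B]\le\frac\kappa2\gamma_S+\gamma_B=\frac\varepsilon4.\tag{7}$$

*Covertness and Security Analysis:* Let $\Delta_E\triangleq d(\tau_{KE},\sigma_K\otimes\rho_0)$. Then
$$\mathbb E\,\Delta_E\overset{(a)}=\frac1{|\mathcal K|}\sum_k\mathbb E\,d(\tau_{E|k},\rho_E)\overset{(b)}\le\frac\kappa2\gamma_E=\frac{\delta^2}8,\tag{8}$$
where

- $(a)$ uses (F1) and $\rho_E=\rho_0$;
- $(b)$ is Lemma 1 with $L=|\mathcal J||\mathcal M|\ge2^{R_J+R-1}$.

By (7) and (8), the sum $2(\Delta_S+\Delta_B)/\varepsilon+4\Delta_E/\delta^2$ has mean at most $1$. Fix a codebook for which it is at most $1$. Then (6) gives (3a), and $2\sqrt{\Delta_E}\le\delta$ gives (3b). Finally, (5) and (F1) give $\|\omega_{KE}-\tau_{KE}\|_1\le2\sqrt{\Delta_S}\le\sqrt{2\varepsilon}$, and (3c) follows by the triangle inequality. ∎

### B. Asymptotic Results

**Theorem 2.** *Let $\rho_{UAS}$ be admissible with*
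$$I(U;B)>\max\{I(U;S),I(U;E)\}.\tag{9}$$
*Then $\mathcal C_{\text{CC-CSK}}$ contains every pair $R,R_K\ge0$ with*
$$R\le I(U;B)-I(U;S),\qquad R_K\le I(U;B)-I(U;E),\qquad R+R_K\le I(U;B).$$

*Proof.* The three right-hand sides are positive and $\mathcal C_{\text{CC-CSK}}$ is closed, so we may assume that the inequalities are strict. We can then choose $R_J$ with
$$\max\{0,\ I(U;S)-R_K,\ I(U;E)-R\}<R_J<I(U;B)-R-R_K.$$
Apply Theorem 1 to $\rho_{UAS}^{\otimes n}$ with the parameters $nR$, $nR_K$, and $\lceil nR_J\rceil$. For a small fixed $\alpha$, (F4) shows that $\gamma_S$, $\gamma_B$, and $\gamma_E$ vanish exponentially in $n$. So do the bounds (3a) and (3c). ∎

**Remark 1.** This is the region of [1, Theorem 2], with covertness established for the actual state. Condition (9) is not displayed there, but the strict rate constraints in its proof require it. A state violating (9) contributes nonnegative pairs only if equality holds in (9), and those pairs lie on an axis. Appendix D shows that such pairs need not be achievable.

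## IV. Covert Secure Communication and Covert Secret Key Generation

Under the metric (1b) the message must also be hidden, so only the index $j$ is averaged at the warden.

### A. One-Shot Results

**Theorem 3.** *Under the assumptions of Theorem 1, let $\gamma_E'\triangleq2^{\alpha(I_{1+\alpha}(U;E)-R_J)}$. There are a codebook with $|\mathcal J|=2^{R_J}$ and a $(2^R,2^{R_K},1)$ code built from it such that $P_e\le\varepsilon$ and*
$$\begin{aligned}
\|\tau_{MKE}-\rho_M\otimes\sigma_K\otimes\rho_0\|_1&\le2\sqrt{\kappa\gamma_E'},\\
\|\omega_{MKE}-\rho_M\otimes\sigma_K\otimes\rho_0\|_1&\le2\sqrt{\kappa\gamma_E'}+\sqrt{2\varepsilon}.
\end{aligned}$$

*Proof.* Repeat the proof of Theorem 1 with $\Delta_E\triangleq d(\tau_{MKE},\rho_M\otimes\sigma_K\otimes\rho_0)$. In (8), condition on $(m,k)$ and use Lemma 1 with $L=|\mathcal J|$. This replaces $\gamma_E$ by $\gamma_E'$. ∎

Since $\kappa\le1/\alpha$, this implies [1, Theorem 5], with $\hat\rho_{MKE}$ defined as in its proof.

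### B. Asymptotic Results

**Theorem 4.** *Let $\rho_{UAS}$ be admissible and satisfy (9). Then $\mathcal C_{\text{CSC-CSK}}$ contains every pair $R,R_K\ge0$ with*
$$R\le I(U;B)-I(U;S),\qquad R+R_K\le I(U;B)-I(U;E).$$

*Proof.* Argue as for Theorem 2, using Theorem 3 and
$$\max\{I(U;S)-R_K,\ I(U;E)\}<R_J<I(U;B)-R-R_K.\qquad∎$$

This is the region of [1, Theorem 6] for states satisfying (9).

## V. Conclusions and Open Problems

The one-shot bounds proved in [1] follow from Uhlmann's theorem, the square-root measurement, and a covering lemma that becomes classical after one measurement. Passing from the codebook mixture to the actual state adds a term to the covertness bound, and this term does not affect the rates under (9). We have not determined its optimal size. We also leave open whether the key rate $I(U;B)-I(U;E)$ is always achievable when $I(U;B)=I(U;S)>I(U;E)$.

## Appendix A: Proof of Lemma 1

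Write $\rho\triangleq\rho_X$ and $\tau\triangleq\frac1L\sum_i\rho_{U_i}$. Discard letters of probability zero and restrict to the support of $\rho$. We may assume that every $\rho_u\succ0$. Indeed, replacing $\rho_u$ by $(1-\eta)\rho_u+\eta\rho$ leaves $\rho$ fixed, and both sides of the lemma are continuous as $\eta\to0$.

For a state $Z\succ0$, define
$$G(Z)\triangleq\rho^{1/2}\big(\rho^{1/2}Z\rho^{1/2}\big)^{-1/2}\rho^{1/2}\succ0.$$
This map is operator convex by (F3), and substitution shows that
$$\operatorname{Tr}[ZG(Z)]=F(Z,\rho),\qquad G(Z)\,Z\,G(Z)=\rho.\tag{10}$$
Let $Z_u\triangleq\mathbb E[\tau\mid U_1=u]=\frac1L\rho_u+\frac{L-1}L\rho$. Then
$$\mathbb E\,F(\tau,\rho)\overset{(a)}=\mathbb E\operatorname{Tr}[\rho_{U_1}G(\tau)]\overset{(b)}\ge\sum_up_U(u)\operatorname{Tr}[\rho_uG(Z_u)],\tag{11}$$
where

- $(a)$ uses the first identity in (10) and the symmetry among the $U_i$;
- $(b)$ is Jensen's inequality, conditioned on $U_1$.

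Fix $u$, diagonalize $G(Z_u)=\sum_xg_x|x\rangle\langle x|$, and set $p_x\triangleq\langle x|\rho_u|x\rangle$ and $q_x\triangleq\langle x|\rho|x\rangle$. The diagonal entries of the second identity in (10) give
$$q_x=g_x^2\langle x|Z_u|x\rangle\le g_x^2\Big(q_x+\frac{p_x}L\Big),\qquad\text{so}\qquad g_x\ge\Big(1+\frac{p_x}{Lq_x}\Big)^{-1/2}.$$

For $t\ge0$ and $h=(1+t)^{-1/2}$, we have $8h^2(1-h)\le2h\le1+h$. Multiplying by $(1-h)/h^2$ gives $8(1-h)^2\le t$. Hence $1-h\le\min\{1,\sqrt{t/8}\}\le(t/8)^\alpha$, and
$$1-\operatorname{Tr}[\rho_uG(Z_u)]=\sum_xp_x(1-g_x)\le(8L)^{-\alpha}\sum_xp_x^{1+\alpha}q_x^{-\alpha}.$$
Apply (F4) to the measurement that reads $u$ and then measures in the basis chosen for $u$. It shows that the average over $u$ of the last sum is at most $2^{\alpha I_{1+\alpha}(U;X)}$. Together with (11) and $d=2-2F$, this proves the lemma. ∎

## Appendix B: Proof of Lemma 2

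We follow the plan of [7]. The first step is a variant of Wilde's Cauchy-Schwarz argument [20, Lemma 2.1]. The second is Ozawa's proof, reported in [21], of the inequality of Audenaert et al. [22].

Let $P\triangleq\rho_{UX}$ and $Q\triangleq L\,\rho_U\otimes\rho_X$. The projector onto the support of $(P-Q)_+$ has the form $\sum_u|u\rangle\langle u|\otimes\Pi_u$. Set
$$T\triangleq\sum_i\rho_{U_i},\qquad H\triangleq T^{-1/4}\rho_{U_1}T^{-1/4},\qquad V\triangleq T^{1/4}\Pi_{U_1}T^{1/4}.$$
The first index is decoded correctly with probability
$$\operatorname{Tr}[H^2]\overset{(a)}\ge2\operatorname{Tr}[HV]-\operatorname{Tr}[V^2]\overset{(b)}\ge\operatorname{Tr}\big[\Pi_{U_1}(2\rho_{U_1}-T)\big],$$
where

- $(a)$ is $\operatorname{Tr}[(H-V)^2]\ge0$;
- $(b)$ uses $T^{1/2}\Pi_{U_1}T^{1/2}\preceq T$.

Given $U_1=u$, the mean of $2\rho_{U_1}-T$ is $\rho_u-(L-1)\rho_X\succeq\rho_u-L\rho_X$. By symmetry, the expected error probability is therefore at most $1-\operatorname{Tr}(P-Q)_+$.

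The operator $Z\triangleq Q+(P-Q)_+$ dominates both $P$ and $Q$. Using the monotonicity in (F3) for each of the next two inequalities,
$$0\le\operatorname{Tr}\big[(Z^{1-\alpha}-P^{1-\alpha})(Z^\alpha-Q^\alpha)\big]\le\operatorname{Tr}Z-\operatorname{Tr}Q-\operatorname{Tr}P+\operatorname{Tr}[P^{1-\alpha}Q^\alpha].$$
Thus $1-\operatorname{Tr}(P-Q)_+\le\operatorname{Tr}[P^{1-\alpha}Q^\alpha]$, which is at most $L^\alpha2^{-\alpha I_{1-\alpha}(U;X)}$ by (F4). ∎

## Appendix C: The Actual State Requires an Additional Term

**Proposition 1.** *There are a classical channel, an admissible state, and parameters allowed in [1, Theorem 1] for which no code has both $P_e$ and $\|\omega_{KE}-\sigma_K\otimes\rho_0\|_1$ within the respective bounds (4).*

*Proof.* Take $\alpha=\frac14$, $R=1$, and $R_K=0$. Let $c\triangleq80^4$, $L\triangleq2^{R_J}\ge2c$, $N\triangleq2cL^2$, and $s\triangleq2c^2L$.

*The channel:* The state $S$ is a uniform $s$-subset of $[1:N]$, purified by $\bar S$. The channel measures $S$ and the input $A\in[0:N]$. It sets $X=A$ if $A\in S$, and otherwise draws $X$ uniformly from $S$. The warden gets $E=S\setminus\{X\}$, and the receiver gets a uniform $L$-subset $B$ of $[1:N]$ containing $X$. The innocent input is $0$, so $\rho_0$ is uniform on the $(s-1)$-subsets.

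Let $U=A$ be a uniform element of $S$. This state is admissible, $v_S=v_B=v_E=1$, and for every order $t$,
$$I_t(U;S)=\log\frac Ns,\qquad I_t(U;B)=\log\frac NL,\qquad I_t(U;E)=\log\frac N{N-s+1}\le1.$$
Hence $\gamma_S=\gamma_B=\frac1{80}$. The first bound in (4) equals $\frac14$, and the second tends to zero as $L\to\infty$. We show that $P_e\le\frac14$ keeps $\|\omega_E-\rho_0\|_1$ above a positive constant independent of $L$.

*The receiver:* Fix any code with $P_e\le\frac14$. Let $g(B)$ be the probability that its decoder outputs the first message. Let $f(x)$ be the mean of $g$ over the $L$-subsets containing $x$, minus the constant that makes $\sum_xf(x)=0$. Then $|f|\le1$. Put $\nu\triangleq\frac1N\sum_xf(x)^2$. For a uniform $L$-subset $B_0$,
$$\nu=\mathbb E\Big[g(B_0)\,\frac1L\sum_{x\in B_0}f(x)\Big]\le\sqrt{\nu/L}.$$
Here we used the Cauchy-Schwarz inequality and the fact that a sample sum has no larger variance without replacement than with replacement. Thus $\nu\le1/L$.

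On the other hand, $P_e\le\frac14$ gives $\mathbb E[f(X)\mid M=1]-\mathbb E[f(X)\mid M=2]\ge\frac12$. Hence $\mathbb E|f(X)|\ge\frac14$ and $\mathbb E[f(X)^2]\ge\frac1{16}$.

*The warden:* Consider the statistic $w(E)\triangleq\sum_{x\in E}f(x)^2=w(S)-f(X)^2$. No encoder changes the law of $S$. The mean of $w(E)$ is therefore at most $s\nu-\frac1{16}$ under the code, and it equals $s\nu-\nu$ under the innocent input. These means differ by at least $\frac1{32}$. In both cases, since $s\nu\le2c^2$,
$$\mathbb E[w(E)^2]\le\mathbb E[w(S)^2]\le s\nu+(s\nu)^2\le6c^4.$$
The Cauchy-Schwarz inequality now gives
$$\frac1{32}\le\sum_e|\omega_E(e)-\rho_0(e)|\,w(e)\le\sqrt{12c^4\,\|\omega_E-\rho_0\|_1}.$$
This contradicts the second bound in (4) for large $L$. ∎

The same example applies to [1, Theorem 5] read for the actual state, since $\gamma_E'\to0$ as well.

## Appendix D: Condition (9) Cannot Be Dropped From Theorem 2

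Let $S$ be trivial, let $B=E$ be the output of a binary symmetric channel with crossover probability $\frac14$, and let $\phi_0$ be maximally mixed. A uniform $U=A$ is admissible, with $I(U;B)=I(U;E)>0=I(U;S)$. Without (9), Theorem 2 would give a positive message rate. We show that no $R>0$ is achievable.

Suppose that it is. We may take the message decoder $g$ to be deterministic. Obtain $\tilde B^n$ from $B^n$ by flipping each bit independently with probability $\eta=n^{-1/2}$. Given the channel input, the likelihood ratio of the law of $\tilde B^n$ to that of $B^n$ has second moment $(1+\frac4{3n})^n\le e^{4/3}$. Hence
$$\mathbb P\{g(\tilde B^n)\ne M\}\le(e^{4/3}P_e)^{1/2}\to0.$$
Moreover, at most $2^{nR/2}$ decoding sets have uniform measure above $2^{-nR/2}$. So, with probability tending to one, $B^n$ and $\tilde B^n$ lie in the same decoding set, and this set has measure at most $2^{-nR/2}$. By covertness, this remains true when $B^n$ is exactly uniform.

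For uniform $B^n$ and $\eta\le\frac12$, the small-set expansion theorem [23, Section 9.5] states that every set $D$ of measure $\mu>0$ satisfies $\mathbb P\{\tilde B^n\in D\mid B^n\in D\}\le\mu^{\eta/(1-\eta)}$. The event above therefore has probability at most $2^{-R\sqrt n/2}$, a contradiction. ∎
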